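# The Cost of Removing Bias from Constrained Decoding: A Characterization up to Polynomial Factors under Branching Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model must output a member of a finite set $\mathcal S$, masking invalid tokens distorts its distribution. The DISC algorithm of Ye et al. (2025) removes the distortion with about $1/Z$ candidates, where $Z$ is the probability that the model gives to $\mathcal S$. This paper determines how many model calls are needed on average. We assume that the model is drawn from a known *branching prior*, which allows arbitrary dependence along a path and makes different branches conditionally independent. For every such prior and every $\mathcal S$, the least total-variation bias at a given budget is the tail of one likelihood ratio, which we call the *foresight*. This holds up to an additive $\delta$ in the bias and a factor $\mathrm{poly}(L,1/\delta)$ in the budget, where $L$ is the output length. One left-to-right stochastic beam attains the bound, and so competes with every adaptive decoder. As an application, let the next-token distributions be i.i.d., exchangeable and bounded below, with expected entropy $H<\ln V$ on a fixed vocabulary of size $V$. The worst exponent of $1/Z$ over all constraint sets is then exactly $1-H/\ln V$, whereas the exponent of DISC is $1$.

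## 1 INTRODUCTION

Language models are often asked to name an item in a catalog, such as a product, an entity or a document. The usual decoder masks every token that cannot lead to a catalog entry. Its output is valid, but it does not follow the model's distribution conditioned on validity. Ye et al. (2025) showed that this bias can be large when the model puts most of its probability $p_b$ outside the catalog. Their algorithm DISC corrects the bias by rejection and resampling, and draws $1/(1-p_b)$ candidates on average before it accepts one.

The correction is thus most expensive where it is most needed. It is natural to ask when the expense is necessary, and which decoder does best on a smaller budget.

The value of $p_b$ does not answer these questions. Suppose that there are $M$ equally likely first tokens, each with one valid continuation. In one scenario, every continuation has probability $1/M$. In another, each continuation independently has probability one with chance $1/M$, and negligible probability otherwise. The expected valid mass is essentially the same. Masking is exact in the first scenario, while in the second a decoder must inspect order $M$ branches. The difference lies in how much the unseen part of a branch says about whether that branch should be chosen.

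We turn this observation into a general law. Draw an unbiased sample. For each of its prefixes, compare the true probability of that prefix with its probability as predicted from everything outside its subtree. The *foresight* is the largest of these ratios. Under any prior, no decoder can be accurate with far fewer calls than the foresight. Under a branching prior, that many calls also suffice, up to a polynomial factor.

The decoder that achieves this is a stochastic beam, which we call **Win-probability Sampling** (WINS). Many existing corrections score a prefix by an estimate of its future valid mass. WINS scores it by its probability of being selected against competitors of a given total mass, and infers that mass from the beam.

The paper makes three contributions. (1) For every finite constraint set and every known branching prior, it characterizes the optimal bias at each budget up to the slack above, and shows that WINS attains it (Theorems 2.1 and 3.1). (2) For independent next-token distributions, it gives polynomial-time preprocessing when their laws are explicit and finitely supported. Under a moment condition it also proves a power saving over $1/(1-p_b)$ on every catalog, with an exponent that is optimal in the exchangeable setting of the abstract (Theorems 4.1–4.3). (3) Without a prior, it shows that the same decoder is minimax optimal, up to polynomial factors, under any local promise about the model (Theorem 4.4).

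## 2 PROBLEM DEFINITION

This section fixes the model of computation, defines the foresight and states the lower bound.

### 2.1 Notations and Background

**Set constraints.** The vocabulary $\mathcal V$ has size $V\ge2$. The constraint set $\mathcal S\subseteq\mathcal V^L$ has $N$ elements, and $L\ge2$. Shorter strings can be padded with a forced token. We write $v\preceq x$ if $v$ is a prefix of $x$, and $x_{\le t}$ for the prefix of length $t$. The trie consists of all prefixes of members of $\mathcal S$. A trie node $v$ is *inner* if $1\le|v|<L$.

**Target distribution.** A model assigns a next-token distribution, or *row*, to every prefix. Let $P(v)$ be the probability of the prefix $v$, and put
$$
w(v)=\sum_{x\in\mathcal S:\,v\preceq x}P(x),\qquad Z=w(\varnothing)=1-p_b,\qquad \mu(v)=\frac{w(v)}{Z},\qquad z_v=Z-w(v).
$$
The restriction of $\mu$ to $\mathcal S$ is the target $P_{\mathcal S}$. Thus $z_v$ is the valid mass that competes with $v$. We assume $Z>0$ almost surely and set $0/0=0$.

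**Decoders.** Every prefix $v$ of length less than $L$ carries an *observation* $\xi_v$. It contains the row at $v$, and may also contain hidden states or a value estimate. A *call* at $v$ returns the observations at $v$ and at all its prefixes, as one forward pass does. A decoder knows $\mathcal S$, may call any prefixes adaptively, has unlimited computation, and returns a member of $\mathcal S$. We write $Q$ for its output law when the observations are fixed.

**Priors.** The observations are random, for instance because the prompt is random. Their joint law is the *prior*, which the decoder knows. The *bias* of a decoder is $\mathbb E\,\mathrm{TV}(Q,P_{\mathcal S})$. The distance is taken for each model before averaging. Let $\mathrm{bias}^*(K)$ be the infimum of the bias over decoders that make at most $K$ calls in expectation.

The *history* of $v$ is the list of observations at its proper prefixes. A prior is *branching* if, given all observations at depths below $t$, those at depth $t$ are independent and the law of each $\xi_v$ depends only on $v$ and its history. Two facts follow from this definition:

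- Given all observations at depths below $t$, the subtrees rooted at depth $t$ are independent.
- Given the collection $\mathcal O_v$ of observations outside the subtree of $v$, the law of that subtree depends only on the history of $v$.

Here the subtree includes $v$ itself, and "depths below $t$" means depths $0,\dots,t-1$. The laws may differ from node to node, and no regularity of the trie is required.

### 2.2 Bias Forced by a Limited Budget

Given the model, draw $X\sim P_{\mathcal S}$. Define
$$
\pi_v=\mathbb E[\mu(v)\mid\mathcal O_v]=\Pr(v\preceq X\mid\mathcal O_v),
\qquad
\Lambda=\max_{1\le t<L}\frac{\mu(X_{\le t})}{\pi_{X_{\le t}}}.
$$
We call $\Lambda$ the **foresight**. The logarithm of each ratio is the pointwise information that the subtree of a prefix gives about the selection of that prefix.

**Theorem 2.1.** *For every constraint set, every prior (branching or not), and all $K\ge0$ and $R>0$,*
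$$
\mathrm{bias}^*(K)\ \ge\ \Pr(\Lambda>R)-\frac{L(K+1)}{R}.
$$

All theorems are proved in the appendix. The bound covers backtracking, restarts, Markov chains and calls at arbitrary prefixes.

The foresight is never much larger than $1/Z$. Since $P(v)$ is determined by $\mathcal O_v$, the probability that some inner prefix $v$ of $X$ has $\pi_v<\delta P(v)/L$ is at most
$$\sum_v\mathbb E\big[\pi_v\mathbf 1\{\pi_v<\delta P(v)/L\}\big]\le\delta .$$
Together with $\mu(v)\le P(v)/Z$, this gives $\Lambda\le L/(\delta Z)$ with probability at least $1-\delta$.

## 3 METHOD

### 3.1 Win-probability Sampling (WINS)

Under a branching prior, define the *win function* of a node by
$$
\varphi_v(z)=\mathbb E\left[\frac{w(v)}{w(v)+z}\ \middle|\ \text{history of }v\right],\qquad z\ge0 .
$$
It is continuous and nonincreasing, and $\pi_v=\varphi_v(z_v)$. If $w(v)$ is always small compared with $z$, then $\varphi_v(z)$ is nearly proportional to the expected valid mass. Unlike that expectation, it gives little credit for a huge mass that almost never occurs.

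The algorithm also accepts approximations. A *score* is a nonincreasing, right-continuous function $\sigma_v:[0,\infty)\to[0,1]$ that tends to zero and is determined by $v$ and its history. The competing mass $z_v$ is unknown, so WINS averages the score over several thresholds read from the beam.

> **Algorithm 1 (WINS).** Input: the set $\mathcal S$, scores $\sigma$, and a width $B\ge1$.
>
> Start with the beam $\{\varnothing\}$ and weight $\omega(\varnothing)=1$. For $t=1,\dots,L-1$:
>
> 1. Call the model at every node of the beam. The *candidates* are their children in the trie. Each candidate $c$ inherits its parent's weight as $\omega(c)$.
> 2. Put $Y(z)=\sum_c\omega(c)\sigma_c(z)$. Let $J\ge0$ be the least integer with $Y(0)\le2^J$. For $0\le j\le J$, let $u_j=\min\{z\ge0:Y(z)\le2^j\}$.
> 3. Put $\displaystyle g_c=\sum_{j=0}^J\frac{\sigma_c(u_j)}{2^j(j+1)(j+2)}$.
> 4. Keep each candidate independently with probability $r_c=\min\{1,B\omega(c)g_c\}$, and divide its weight by $r_c$. The survivors form the new beam.
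>
> Call the model at the last beam. Return one of its children $x\in\mathcal S$ with probability proportional to $\omega(x_{\le L-1})P(x)$. If none has positive weight, return a fixed member of $\mathcal S$.

We have $\sum_c\omega(c)g_c\le\sum_j\frac1{(j+1)(j+2)}\le1$. Each beam therefore has expected size at most $B$, and WINS makes at most $LB$ expected calls in $L$ batched rounds.

### 3.2 Theoretical Analysis

Let $\Lambda_\sigma$ be the maximum of $\mu(v)/\sigma_v(z_v)$ over the inner prefixes $v$ of $X$. In particular, $\Lambda_\varphi=\Lambda$. Below, $c_0,c_1,c_2$ are universal constants and $\delta\in(0,1/2]$.

**Theorem 3.1.** *Take any constraint set, any branching prior, and scores with $\sigma_v\le\varphi_v$. If $R\ge1$ and*
$$
B\ \ge\ c_0\,L\,R\,\delta^{-3}\ln^3(L/\delta),
$$
*then WINS has bias at most $\Pr(\Lambda_\sigma>R)+\delta$.*

With $\sigma=\varphi$, Theorems 2.1 and 3.1 bound the optimal bias on both sides by the tail of $\Lambda$. Choosing $R=L(K+1)/\delta$ in both gives the main consequence.

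**Corollary 3.2.** *For every constraint set, every branching prior and every $K\ge0$, WINS with scores $\varphi$ and width*
$$
B\ \ge\ c_0\,L^2(K+1)\,\delta^{-4}\ln^3(L/\delta)
$$
*has bias at most $\mathrm{bias}^*(K)+2\delta$.*

The overhead does not depend on $N$, $V$, $p_b$ or the prior. The competitor may use as many sequential rounds as it has calls, while WINS uses $L$ rounds and never revisits a discarded prefix.

## 4 APPLICATIONS

### 4.1 Preprocessing an Explicit Catalog

In this subsection and the next, the observations are just the rows, and the rows are independent. Let $Z_v$ be the probability that the model continues $v$ into $\mathcal S$, so that $w(v)=P(v)Z_v$. Because the catalog is explicit, one offline pass over its trie can approximate the law of every $Z_v$.

**Theorem 4.1.** *Suppose that the rows are independent. Suppose also that each has an explicitly given law on at most $m$ vectors, whose nonzero entries are at least $p_{\min}$. Then scores with $\sigma_v\le\varphi_v$ and $\Lambda_\sigma\le2e\Lambda$ can be prepared in $N\cdot\mathrm{poly}(m,L,V,\ln(e/p_{\min}))$ arithmetic operations. Each score is a step function that can be listed in $\mathrm{poly}(L,V,\ln(e/p_{\min}))$ operations once $P(v)$ is known.*

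Corollary 3.2 holds for these scores after the width is multiplied by $2e$.

### 4.2 A Power Saving on Every Catalog

Let $\bar P$ be the model whose rows are the mean rows. By independence, $a_v=\mathbb EZ_v$ is the probability that $\bar P$ continues $v$ into $\mathcal S$. The next decoder stores only this number at each node.

**Theorem 4.2.** *Suppose that the rows are independent, and that for some $s\in(0,1]$ and $\eta\in[0,1]$ every entry $p$ of every row satisfies*
$$
\mathbb E\,p^{1+s}\le(\mathbb E\,p)^{1+s\eta}.\tag{1}
$$
*Put $\gamma=V(L^2/\delta)^{1/s}$ and use the scores*
$$
\sigma_v(z)=\frac{P(v)\,a_v}{2\,\big(\gamma P(v)\,a_v^{\eta}+z\big)} .
$$
*For every constraint set and every $\alpha\in(0,1]$, WINS with width*
$$
B\ge c_1V(L/\delta)^{5+2/s}\,\alpha^{-(1-\eta)}
$$
*has bias at most $\Pr(Z<\alpha)+4\delta$.*

Condition (1) always holds with $\eta=0$, which gives the exponent of rejection sampling. Any positive $\eta$ lowers that exponent, whatever the shape of the trie. If the mean rows are uniform, $a_v$ is the number of entries extending $v$ divided by $V^{L-|v|}$. Two binary searches in the sorted array of Ye et al. supply this count.

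The next theorem identifies the best exponent. A row is *exchangeable* if its law is invariant under permutations of the tokens.

**Theorem 4.3.** *Fix $V$ and an exchangeable row law with entries at least $p_{\min}>0$ and expected entropy $H<\ln V$. Let the rows be i.i.d. with this law. Put $\rho=1-H/\ln V$, and let $0<\varepsilon<\rho$.*

*(a) Condition (1) holds for some $s$ and some $\eta$ with $1-\eta\le\rho+\varepsilon$. Hence, on every catalog, $\mathrm{poly}(L/\delta)\,\alpha^{-(\rho+\varepsilon)}$ calls give bias at most $\Pr(Z<\alpha)+4\delta$. The polynomial depends on the row law and on $\varepsilon$.*

*(b) There are catalogs of length $O(n)$, with $V^nZ\to1$ in probability, on which $\mathrm{bias}^*(V^{n(\rho-\varepsilon)})\to1$.*

*(c) There are catalogs of length $O(n)$ on which, with probability tending to one, $Z=e^{-\Theta(n)}$ and DISC with full verification and any parameter $K$ has total-variation error at least $1-2KZ-o(1)$.*

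### 4.3 Adversarial Models

A *local promise* specifies, for every prefix and history, a nonempty finite set of allowed observations. At finite precision, examples include bounded logits and closeness to a known draft model. Let $\mathcal M_\alpha$ be the class of models that obey the promise and have $Z\ge\alpha>0$. Let $\bar w_v$ be the largest value of $w(v)$ that the promise allows, given the history of $v$.

**Theorem 4.4.** *Fix any constraint set and local promise. Suppose that some decoder has total-variation error at most $1/2$, with at most $K$ expected calls, on every model in $\mathcal M_\alpha$. Then WINS with scores $\bar w_v/(\bar w_v+z)$ and width*
$$
B\ge c_2L(K+1)\,\delta^{-3}\ln^2\!\big(L(K+1)/\delta\big)
$$
*has total-variation error at most $\delta$ on every model in $\mathcal M_\alpha$.*

This statement makes no independence assumption. Its proof builds a hard branching prior inside $\mathcal M_\alpha$.

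## 5 RELATED WORKS

**Constrained decoding.** The set-constrained problem and DISC are due to Ye et al. (2025). Park et al. (2024) express the bias of masking through the future validity of a prefix. Parys et al. (2026) sample exactly by recording invalid prefixes. Sequential Monte Carlo decoders (Lew et al., 2023) can be guided by learned or tractable estimates of future mass (Zhao et al., 2024; Dang et al., 2026). Rohatgi et al. (2025) analyze backtracking with an approximate value function. Botta et al. (2025) and Pachet and Roy (2026) prove worst-case hardness. Corollary 3.2 instead compares one decoder with the best possible decoder for each catalog and branching prior.

**Sampling on random trees.** The closest average-case results concern regular trees. Addario-Berry and Maillard (2020) study optimization in the continuous random energy model, and Ho (2023) and Lee and Wu (2024) study sampling in it. For branching random walks, Ho and Maillard (2022) give an efficient approximate sampler at high temperature and a stretched-exponential lower bound at low temperature. Theorem 2.1 borrows the idea behind such lower bounds, that an unvisited subtree is unlikely to be exceptional. Our bounds match up to polynomial factors on arbitrary tries with arbitrary history-dependent laws. The moment recursion for Theorem 4.2 is of the kind used by Kahane and Peyrière (1976). Pankratov and Alistarh (2025) use i.i.d. rows to model speculative decoding.

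**Importance sampling.** Chatterjee and Diaconis (2018) show that the tail of a likelihood ratio governs the sample size of importance sampling from a fixed proposal. Our characterization has the same form and ranges over all adaptive algorithms. Random pruning with inverse-probability weights is classical (Knuth, 1975; Fearnhead and Clifford, 2003), and Kool et al. (2019) introduced stochastic beams for sequence models. Upper envelopes like $\bar w_v$ guide A* sampling (Maddison et al., 2014). The new ingredients here are the win function, the way its argument is inferred from the beam, and the proof of optimality.

## 6 DISCUSSION & CONCLUSION

Corollary 3.2 assumes that the prior is known and branching. Trained models share parameters across branches, so this is an idealization, and the paper reports no experiments. The polynomial factors have not been optimized.

Some restriction on the prior is necessary. Take $M$ equally likely first tokens, exactly one of which, chosen uniformly, has a valid continuation of positive probability. Let the observations at these tokens carry secret shares of its identity, with reconstruction threshold $M-1$. Then $\Lambda=1$. Yet fewer than $M-1$ shares reveal nothing, so small bias requires order $M$ calls.

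Within branching priors, the foresight determines the cost of removing bias up to polynomial factors, and one left-to-right pass is enough to attain it. Learning win functions from data is a natural next problem.

## References

- Addario-Berry, L. and Maillard, P. (2020). The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129.
- Botta, E. et al. (2025). On the query complexity of verifier-assisted language generation. arXiv:2502.12123.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Dang, M. et al. (2026). Mitigating bias in locally constrained decoding via tractable proposals. arXiv:2606.01926.
- Fearnhead, P. and Clifford, P. (2003). On-line inference for hidden Markov models via particle filters. *JRSS B*.
- Ho, F.-H. (2023). Sampling from the Gibbs measure of the continuous random energy model and the hardness threshold. arXiv:2308.00857.
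- Ho, F.-H. and Maillard, P. (2022). Efficient approximation of branching random walk Gibbs measures. arXiv:2107.11465.
- Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*.
- Knuth, D. (1975). Estimating the efficiency of backtrack programs. *Mathematics of Computation*.
- Kool, W., van Hoof, H. and Welling, M. (2019). Stochastic beams and where to find them. *ICML*.
- Lee, H. and Wu, Q. (2024). Sampling from the continuous random energy model in total variation distance. arXiv:2407.00868.
- Lew, A. et al. (2023). Sequential Monte Carlo steering of large language models using probabilistic programs. Preprint.
- Maddison, C., Tarlow, D. and Minka, T. (2014). A* sampling. *NeurIPS*.
- Pachet, F. and Roy, P. (2026). Hidden biases in conditioning autoregressive models. arXiv:2604.07855.
- Pankratov, S. and Alistarh, D. (2025). Speculative decoding speed-of-light: optimal lower bounds via branching random walks. arXiv:2512.11718.
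- Park, K. et al. (2024). Grammar-aligned decoding. *NeurIPS*.
- Parys, P. et al. (2026). Constrained adaptive rejection sampling. *ICML*. arXiv:2510.01902.
- Rohatgi, D. et al. (2025). Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint.
- Ye, H. et al. (2025). Efficient and asymptotically unbiased constrained decoding for large language models. *AISTATS*. arXiv:2504.09135.
- Zhao, S. et al. (2024). Probabilistic inference in language models via twisted sequential Monte Carlo. *ICML*.

## A Proofs of Theorems

### A.1 Proof of Theorem 3.1

We first analyze WINS on a fixed model, assuming that suitable thresholds exist. We then use the branching property to produce them. The algorithm does not need to know these thresholds.

**Lemma A.1.** *Fix the observations, any scores, and numbers $C,R\ge1$ and $\zeta_1,\dots,\zeta_{L-1}\ge0$. Put $q_v=\sigma_v(\zeta_{|v|})$, and suppose that $\sum_{|v|=t}q_v\le C$ for $1\le t<L$. Let*
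$$
G=\{x\in\mathcal S:\ \mu(v)\le Rq_v\text{ for every inner }v\preceq x\},\qquad y=LC/\delta,\qquad \ell=(3+\log_2y)^2 .
$$
*If $B\ge3Ry\ell/\delta^2$, then $\mathrm{TV}(Q,P_{\mathcal S})\le\mu(\mathcal S\setminus G)+4\delta$.*

*Proof.* Expectations in this proof are over the algorithm's coins. Since $\mathrm{TV}=\sum_x(\mu(x)-Q(x))_+$, it suffices to show that $Q(A)\ge a-4\delta$ for every $A\subseteq G$ with $a=\mu(A)>0$. Let $\mu_A(v)$ be the $\mu$-mass of the members of $A$ that extend $v$.

**The thresholds found by the beam.** Give a node weight zero if it does not enter the beam. By induction on depth, its expected weight is at most one. Let $Y_t$ be the value of $Y(\zeta_t)$ in round $t$. It is determined before the coins of that round are tossed, and $\mathbb EY_t\le C$. Put
$$I_t=\mathbf 1\{Y_1+\dots+Y_t\le y\}.$$
By Markov's inequality, all the $I_t$ equal one with probability at least $1-\delta$.

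Let $j\ge0$ be the least integer with $Y_t\le2^j$. Then $j\le J$ and $u_j\le\zeta_t$, so every candidate satisfies
$$
g_c\ge\frac{q_c}{2^j(j+1)(j+2)}.\tag{2}
$$
We have $2^j\le2Y_t+1$. If $I_t=1$, we also have $j\le1+\log_2y$, and hence
$$
g_c\ge\frac{q_c}{\ell\,(2Y_t+1)}.\tag{3}
$$

**Concentration of the retained mass.** Let $M_t=\sum_v\omega(v)\mu_A(v)$, summed over the beam at depth $t$. Thus $M_0=a$. If $\mu_A(c)>0$, then $\mu_A(c)\le Rq_c$ because $A\subseteq G$, and (2) gives $r_c>0$. Hence $(M_t)$ is a nonnegative martingale.

Write $\omega(c)$ for the weights before pruning, so that $\sum_c\omega(c)\mu_A(c)=M_{t-1}$. When $I_t=1$, inequality (3) bounds the conditional variance of $M_t-M_{t-1}$ by
$$
\sum_{c:\,\mu_A(c)>0}\omega(c)^2\mu_A(c)^2\Big(\frac1{r_c}-1\Big)
\le\sum_{c:\,\mu_A(c)>0}\frac{\omega(c)\mu_A(c)^2}{Bg_c}
\le\frac{R\ell}{B}(2Y_t+1)M_{t-1}.
$$
Let $M'=a+\sum_tI_t(M_t-M_{t-1})$. Its increments are orthogonal. Both $I_t$ and $Y_t$ are known at time $t-1$, so the martingale property allows us to replace $M_{t-1}$ by $M_{L-1}$ inside the expectation:
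$$
\mathbb E(M'-a)^2\le\frac{R\ell}{B}\,\mathbb E\Big[M_{L-1}\sum_tI_t(2Y_t+1)\Big]\le\frac{R\ell(2y+L)}{B}\le\delta^2 .
$$
Since $M'=M_{L-1}$ with probability at least $1-\delta$, and $a\le1$,
$$
\mathbb E(a-M_{L-1})_+\le2\delta.\tag{4}
$$

**Normalization.** Put $U=M_{L-1}$, and let $U'$ be the corresponding retained mass of $\mathcal S\setminus A$. Then $\mathbb EU'\le1-a$ and $Q(A)\ge\mathbb E[U/(U+U')]$. Let $d=(a-U)_+$. Using $1/b\ge2-b$ for $b>0$, we obtain
$$
\frac{U}{U+U'}\ge\frac{a-d}{a+U'}\ge(a-d)(2-a-U')\ge a(2-a-U')-2d .
$$
Taking expectations and applying (4) gives $Q(A)\ge a-4\delta$. ∎

**Existence of suitable thresholds.** Put $C=8\ln(L/\delta)\ge4$ and
$$
\zeta_t=\min\Big\{z\ge0:\sum_{|v|=t}\varphi_v(z)\le C\Big\}.
$$
Since $\sigma_v\le\varphi_v$, these thresholds satisfy the hypothesis of Lemma A.1 for every model. We claim that, with probability at least $1-\delta$,
$$
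z_v\ge\zeta_{|v|}\quad\text{for every inner node }v.\tag{5}
$$

Fix $t$ and condition on the observations at depths $0,\dots,t-1$, which determine $\zeta_t$. If $\zeta_t=0$, the claim at depth $t$ is trivial. Otherwise continuity gives $\sum_{|v|=t}\varphi_v(\zeta_t)=C$. The variables $w(v)/(w(v)+\zeta_t)$ are then independent, lie in $[0,1]$, and have total mean $C$. By the Chernoff bound, their sum is at least $C/2\ge2$, except with probability $e^{-C/8}=\delta/L$. When the sum is this large, every $v$ at depth $t$ satisfies
$$
\frac{z_v}{\zeta_t}\ge\sum_{|u|=t,\ u\ne v}\frac{w(u)}{w(u)+\zeta_t}\ge1 .
$$
A union bound over $t$ proves the claim.

**Conclusion.** Under (5) we have $\sigma_v(z_v)\le q_v$, so $\Lambda_\sigma\le R$ implies $X\in G$. Therefore
$$\mathbb E\,\mu(\mathcal S\setminus G)\le\Pr(\Lambda_\sigma>R)+\delta .$$
Lemma A.1 bounds the bias by $\Pr(\Lambda_\sigma>R)+5\delta$, at width $3Ry\ell/\delta^2=O(LR\delta^{-3}\ln^3(L/\delta))$. Replacing $\delta$ by $\delta/5$ finishes the proof. ∎

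### A.2 Proof of Theorem 2.1

Let the decoder make one additional call, at the length-$(L-1)$ prefix of its output. An inner node $v$ is *touched* if some call is made in its subtree. Let $f_v$ be the probability of this event over the decoder's coins.

Until $v$ is first touched, every answer belongs to $\mathcal O_v$. For fixed coins, $\mathcal O_v$ therefore determines whether $v$ is ever touched. Hence $f_v$ is a function of $\mathcal O_v$. Each call touches fewer than $L$ inner nodes, so $\mathbb E\sum_vf_v\le L(K+1)$.

Call $v$ *exceptional* if $\mu(v)>R\pi_v$. By Markov's inequality, this has probability at most $1/R$ given $\mathcal O_v$. Let $A$ be the set of members of $\mathcal S$ with an exceptional inner prefix. Then $\mathbb E\mu(A)=\Pr(\Lambda>R)$. Every inner prefix of the output is touched, so
$$
\mathbb E\,Q(A)\le\sum_v\mathbb E\big[f_v\Pr(v\text{ is exceptional}\mid\mathcal O_v)\big]\le\frac{L(K+1)}R .
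$$
The theorem follows from $\mathrm{TV}(Q,P_{\mathcal S})\ge\mu(A)-Q(A)$. ∎

### A.3 Proof of Theorem 4.1

At a leaf, $Z_v=1$. Elsewhere $Z_v=\sum_ip_iZ_{c_i}$, where the $c_i$ are the children of $v$ in the trie and the $p_i$ are their entries in the row at $v$.

Define $\tilde Z_v$ by the same recursion, adding one child at a time and rounding each nonzero partial sum down to an integer power of $\lambda=1+1/(LV)$. Each level loses at most a factor $\lambda^V$, so $Z_v/e\le\tilde Z_v\le Z_v$. All nonzero values lie in $[z_{\min},1]$, where $z_{\min}=p_{\min}^L/e$. This interval contains $D=O(L^2V\ln(e/p_{\min}))$ grid points.

Given the row, each partial sum is independent of the next child's value. Its law can thus be updated in $O(D^2)$ operations. Averaging over the possible rows and working upward from the leaves gives the laws of all the $\tilde Z_v$ in $O(NLmD^2)$ operations.

Let $z^+$ be the least number $2^kz_{\min}$, with $k\ge0$ an integer, that exceeds $z$. Put $\tilde w=P(v)\tilde Z_v$. Define
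$$\sigma_v(z)=\mathbb E\Big[\frac{\tilde w}{\tilde w+z^+}\ \Big|\ P(v)\Big]\quad\text{for }z<1,$$
and $\sigma_v(z)=0$ for $z\ge1$. This is a score with $O(L\ln(e/p_{\min}))$ steps, and $\sigma_v\le\varphi_v$.

A nonzero $\tilde w$ is at least $z_{\min}$, and $z^+\le\max\{z_{\min},2z\}$. Hence $\tilde w+z^+\le2(\tilde w+z)$, which gives $\sigma_v\ge\varphi_v/(2e)$ on $[0,1)$. Every prefix $v$ of $X$ has $w(v)>0$ and therefore $z_v<1$. It follows that $\Lambda_\sigma\le2e\Lambda$. ∎

### A.4 Proof of Theorem 4.2

**A moment bound for arbitrary tries.** We show that every inner node satisfies
$$
\mathbb EZ_v^{1+s}\le LV^sa_v^{1+s\eta}.\tag{6}
$$
For independent nonnegative $T_i$, the subadditivity and concavity of $x\mapsto x^s$ give
$$
\mathbb E\Big(\sum_iT_i\Big)^{1+s}
\le\sum_i\mathbb E\Big[T_i\Big(T_i^s+\big(\textstyle\sum_{j\ne i}T_j\big)^s\Big)\Big]
\le\sum_i\mathbb ET_i^{1+s}+\Big(\sum_i\mathbb ET_i\Big)^{1+s}.
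$$
Suppose that $\mathbb EZ_{c_i}^{1+s}\le\kappa\,a_{c_i}^{1+s\eta}$ for all children $c_i$ of $v$. Apply the last display to $T_i=p_iZ_{c_i}$, conditionally on the row at $v$. Using $(\sum_ib_i)^{1+s}\le V^s\sum_ib_i^{1+s}$, and then (1) and $a_{c_i}\le1$, we get
$$
\mathbb EZ_v^{1+s}\le\sum_i\mathbb Ep_i^{1+s}\big(\kappa\,a_{c_i}^{1+s\eta}+V^sa_{c_i}^{1+s}\big)
\le(\kappa+V^s)\sum_i(a_{c_i}\mathbb Ep_i)^{1+s\eta}
\le(\kappa+V^s)\,a_v^{1+s\eta}.
$$
Leaves have $\kappa=1$, so induction proves (6).

Nodes with $P(v)a_v=0$ have score zero and are almost surely not prefixes of $X$, so we ignore them. Put $\theta_v=\gamma a_v^\eta$. By (6),
$$
\mathbb E[Z_v;\,Z_v>\theta_v]\le\theta_v^{-s}\,\mathbb EZ_v^{1+s}\le\delta a_v/L.\tag{7}
$$

**The scores are below the win functions.** By (7) and $\delta/L\le1/2$,
$$
\varphi_v(z)\ge\frac{P(v)\,\mathbb E[Z_v;\,Z_v\le\theta_v]}{P(v)\theta_v+z}\ge\sigma_v(z).
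$$

**Two unlikely events.** The variable $Z_v$ is independent of $\mathcal O_v$, so (7) also gives
$$
\Pr(v\preceq X,\ Z_v>\theta_v\mid\mathcal O_v)\le\frac{P(v)\,\delta a_v/L}{P(v)\theta_v+z_v}=\frac{2\delta}L\,\sigma_v(z_v)\le\frac{2\delta}L\,\pi_v .
$$
Since $\mathbb E\sum_v\pi_v=L-1$, the probability that some inner prefix of $X$ has $Z_v>\theta_v$ is at most $2\delta$.

Next, $\mathbb Ew(v)=\bar P(v)a_v$, and $\bar P$ sums to at most one at each depth. The probability that $Z\ge\alpha$ and some inner prefix of $X$ has $a_v<\delta\alpha/L$ is therefore at most
$$\alpha^{-1}\sum_{v:\,a_v<\delta\alpha/L}\bar P(v)a_v\le\delta .$$

**Conclusion.** Suppose that $Z\ge\alpha$ and that neither event occurs. Every inner prefix $v$ of $X$ then satisfies
$$
\mu(v)\le\frac{P(v)\theta_v}{P(v)\theta_v+z_v}=2\gamma\,a_v^{-(1-\eta)}\sigma_v(z_v)\le R\,\sigma_v(z_v),
\qquad R=2\gamma\Big(\frac L{\delta\alpha}\Big)^{1-\eta}.
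$$
Thus $\Pr(\Lambda_\sigma>R)\le\Pr(Z<\alpha)+3\delta$. For large enough $c_1$, the stated width meets the requirement of Theorem 3.1, which gives the result. ∎

### A.5 Proof of Theorem 4.3

**Part (a).** By exchangeability, (1) reads $\mathbb E\sum_ip_i^{1+s}\le V^{-s\eta}$. Both sides equal one at $s=0$, where their derivatives are $-H$ and $-\eta\ln V$. The inequality therefore holds for small $s$ whenever $0\le\eta<H/\ln V$. Now apply Theorem 4.2.

**Part (b).** Let $\chi=\mathbb E\sum_ip_i^2<1$, and let $m=O(n)$ be the least integer with $\chi^m\le V^{-3n}$. Fix a token $0$ and take $\mathcal S=\mathcal V^m\times\{0^n\}$.

At depth $m$, the $Z_v$ are independent copies of a product $T$ of $n$ i.i.d. entries, and $\mathbb ET=V^{-n}$. They are independent of the numbers $P(v)$, which sum to one and satisfy $\mathbb E\sum_vP(v)^2=\chi^m$. Hence $\mathbb EZ=V^{-n}$ and $\mathrm{Var}\,Z\le V^{-3n}$, so $V^nZ\to1$ in probability. Markov's inequality for $\sum_vP(v)^2$ then shows that the event
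$$
\mathcal E=\Big\{\tfrac34\le V^nZ\le2,\ \ \max_{|v|=m}P(v)\le\tfrac14V^{-n}\Big\}
$$
has probability tending to one.

On $\mathcal E$, every $v$ at depth $m$ has $z_v\ge V^{-n}/2$. Consequently
$$\pi_v\le P(v)V^{-n}/z_v\le2P(v),\qquad \mu(v)\ge P(v)Z_vV^n/2 ,$$
and so $\Lambda\ge V^nZ_{X_{\le m}}/4$.

Put $\tau=e^{-nH}V^{-n\varepsilon/2}$. Then
$$\Pr(\mathcal E,\ Z_{X_{\le m}}<\tau)\le2V^n\,\mathbb E[T;\,T<\tau].$$
The quantity $V^n\mathbb E[T;T<\tau]$ is the probability that $T<\tau$ when each factor $p$ is reweighted by the density $Vp$. Under that law $\ln p$ has mean $-H$, so the probability tends to zero by the law of large numbers. Thus $\Lambda\ge V^{n(\rho-\varepsilon/2)}/4$ with probability tending to one. Apply Theorem 2.1 with $R=V^{n(\rho-\varepsilon/2)}/8$.

**Part (c).** Choose $m=O(n)$ with $V^{-m}\le p_{\min}^{2n}$, and take
$$\mathcal S=(\{0^n\}\times\mathcal V^m)\cup(\mathcal V^n\times\{0^m\}).$$
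The first part has mass $P(0^n)\in[p_{\min}^n,(1-p_{\min})^n]$. The second has expected mass $V^{-m}$. Hence $\mu(0^n)\to1$ in probability, and $Z=e^{-\Theta(n)}$ with probability tending to one.

No token is masked in the first $n$ steps, so each DISC candidate starts with $0^n$ with probability $P(0^n)\le Z$. DISC returns one of at most $2K$ candidates. Its output therefore starts with $0^n$ with probability at most $2KZ$. ∎

### A.6 Proof of Theorem 4.4

Fix a model in $\mathcal M_\alpha$, with valid mass $Z$, and a depth $1\le t<L$. Put $\Sigma=\sum_{|v|=t}\min\{1,\bar w_v/Z\}$. We show that $\Sigma\le210(K+1)$, and may assume $\Sigma\ge100$.

Mark each node at depth $t$ independently with probability $\varepsilon=100/\Sigma$. Replace the subtree of each marked node by an allowed subtree that attains $\bar w_v$. The new model obeys the promise and has valid mass at least $Z$, so it lies in $\mathcal M_\alpha$.

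By the Chernoff bound, the marked subtrees have total mass at least $50Z$, except with probability $e^{-12.5}$. The unmarked subtrees have mass at most $Z$. The expected target probability of the marked subtrees is thus at least $0.98$.

As in Appendix A.2, give the assumed decoder one additional call. Whether it touches $v$ is independent of the mark of $v$, and each call touches at most one node at depth $t$. Its output therefore lies in a marked subtree with probability at most $\varepsilon(K+1)$. Its error is at most $1/2$, so $\varepsilon(K+1)\ge0.48$. This gives $\Sigma\le210(K+1)$.

Return to the fixed model and set every $\zeta_t=Z$. The numbers $q_v=\bar w_v/(\bar w_v+Z)$ sum to at most $210(K+1)$ at each depth, and $\mu(v)\le\min\{1,\bar w_v/Z\}\le2q_v$. Lemma A.1, applied with $C=210(K+1)$, $R=2$ and $\delta/4$ in place of $\delta$, has $G=\mathcal S$ and proves the theorem. ∎
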